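\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ts}{\theta^*}
\newcommand{\that}{\hat{\theta}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A Short Proof of the Error Bound for EM\\ in a Two-component Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klusowski and Brinda (2016) bounded the error of the EM iterates for a symmetric mixture of two Gaussians, for any initializer in the intersection of a half space and a large ball. We give a short, self-contained proof of their theorem. It requires neither contractivity of the population EM operator nor a uniform comparison between the sample and population operators. Instead, each observation's contribution to the update is dominated by a convex function of the noise, and a union bound over the vertices of one polytope does the rest. The basin of attraction and the contraction factor are unchanged, while the sample size and the statistical error both improve.
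\end{abstract}

\section{Introduction}

The classical theory of the EM algorithm \cite{DLR,Wu} guarantees that the likelihood increases along the iterates, but says little about their distance from the true parameter. Finite-sample bounds on that distance were obtained by Balakrishnan et al.\ \cite{BWY} for initializers in a small ball around the truth. For a symmetric mixture of two Gaussians, Klusowski and Brinda \cite[Theorem 2]{KB} replaced the ball by a much larger region. Their proof has three parts: the population operator is contractive on the region, it maps the region into itself with room to spare, and it is uniformly close to the sample operator. The population operator is now understood globally \cite{DTZ,XHM}, which shortens the first two parts but leaves the third.

Our aim is to prove the theorem of \cite{KB} without any of these three ingredients. Like Bing et al.\ \cite{BKL}, we show that the sample operator is itself Lipschitz, and compare it with its expectation only at the true parameter. They obtain the Lipschitz property from uniform convergence of the operator's derivatives. The simplification here is that a one-sided bound by a convex function is enough, and such a bound needs to be checked at only finitely many points. Chernoff's bound is the only probabilistic tool.

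Section~\ref{sec:iterates} sets up the model and the operator. Section~\ref{sec:bounds} states two estimates and deduces the error bound from them, and Section~\ref{sec:init} comments on data-dependent initializers. The two estimates are proved in the Appendix (Section~\ref{sec:appendix}), which also compares the argument with earlier ones.

\section{EM iterates}\label{sec:iterates}

Let $Y_1,\dots,Y_n$ be iid from $\tfrac12 N(\ts,\sigma^2 I_d)+\tfrac12 N(-\ts,\sigma^2 I_d)$, where $\sigma$ is known and $\ts\neq0$. The signal-to-noise ratio is $s:=\|\ts\|/\sigma$. The EM iterates are $\that_{t+1}=M_n(\that_t)$, where
\[
M_n(\theta):=\frac1n\sum_i Y_i\tanh\big(\ip{\theta}{Y_i}/\sigma^2\big).
\]
This is the operator of \cite{KB}, whose logistic function $\omega$ satisfies $2\omega-1=\tanh$. Dividing the data and the parameters by $\sigma$ divides $M_n$ by $\sigma$, so we may take $\sigma=1$ in proving the theorems and lemmas below. We do so for the rest of this section as well.

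Write $Y_i=\eta_iX_i$ and $X_i=\ts+Z_i$, where the $\eta_i$ are uniform signs and the $Z_i$ are $N(0,I_d)$, all independent. We drop the subscript for a generic observation. Because $\tanh$ is odd, the signs cancel:
\[
M_n(\theta)=\frac1n\sum_i X_i\tanh\ip{\theta}{X_i}.
\]
Bayes' theorem gives $\E[\eta\mid Y]=\tanh\ip{\ts}{Y}$, and with it the familiar self-consistency property
\begin{equation}\label{eq:consistent}
\E M_n(\ts)=\E\big[Y\,\E[\eta\mid Y]\big]=\E[\eta Y]=\ts.
\end{equation}

Throughout, $\delta\in(0,1)$ is fixed, $x_+:=\max\{x,0\}$, and
\[
\epsilon:=\sqrt{\frac{\log(2\cdot5^d/\delta)}{n}},\qquad\text{so that}\qquad 5^de^{-n\epsilon^2}=\delta/2.
\]

\section{Iteration error bounds}\label{sec:bounds}

The region (called $\D_{1/2,r}$ in \cite{KB}) and the contraction factor of \cite{KB} are
\[
\D:=\big\{\theta \,\big|\, \ip{\theta}{\ts}\ge\tfrac12\|\ts\|^2,\ \|\theta\|\le r\|\ts\|\big\}
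\qquad\text{and}\qquad
\gamma:=76r^4e^{-(s/r)^2/16}.
\]
The first estimate says both that $M_n$ is Lipschitz on $\D$ and that its image of $\D$ has small diameter.

\begin{theorem}\label{thm:lip}
Let $r\ge4$. With probability at least $1-\delta/2$, for all $\theta,\theta'\in\D$,
\[
\|M_n(\theta)-M_n(\theta')\|\le(\gamma+360r^2\epsilon^2)\,\min\{\|\theta-\theta'\|,\ 2\sigma/s\}.
\]
\end{theorem}

The second concerns a single point.

\begin{lemma}\label{lem:point}
With probability at least $1-\delta/2$, $\|M_n(\ts)-\ts\|\le20\sigma\epsilon$.
\end{lemma}

These are proved in Sections~\ref{sec:lip} and~\ref{sec:point}. Together they give stability and contractivity at once.

\begin{theorem}\label{thm:main}
Suppose $r\ge4$, $\gamma<1$, and $n\ge16\log(2\cdot5^d/\delta)$. With probability at least $1-\delta$, for all $\that_0\in\D$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\|\that_t-\ts\|\le\gamma^t\|\that_0-\ts\|+\frac{20r\sigma\epsilon}{1-\gamma}.
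\end{equation}
\end{theorem}

\begin{proof}
Take $\sigma=1$. The condition on $n$ says that $\epsilon\le1/4$. Since $76r^4>e^9$, the condition $\gamma<1$ forces $s>12r$. Suppose the events of Theorem~\ref{thm:lip} and Lemma~\ref{lem:point} both occur. As $\ts\in\D$, every $\theta\in\D$ satisfies
\begin{align}
\|M_n(\theta)-\ts\|
&\le\|M_n(\theta)-M_n(\ts)\|+\|M_n(\ts)-\ts\|\nonumber\\
&\le\gamma\min\{\|\theta-\ts\|,2/s\}+720r^2\epsilon^2/s+20\epsilon\nonumber\\
&\le\gamma\min\{\|\theta-\ts\|,2/s\}+20r\epsilon,\label{eq:step}
\end{align}
because $720r^2\epsilon^2/s\le15r\epsilon$ and $20\epsilon\le5r\epsilon$.

The right side of \eqref{eq:step} is at most $1+5r<s/2$, and the ball of radius $s/2$ around $\ts$ lies in $\D$. Hence the iterates never leave $\D$, and \eqref{eq:step} gives $\|\that_{t+1}-\ts\|\le\gamma\|\that_t-\ts\|+20r\epsilon$ for every $t$. Summing the geometric series proves \eqref{eq:main}.
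\end{proof}

To recover the statement in \cite{KB}, it remains only to weaken the constants.

\begin{corollary}[Theorem 2 of \cite{KB}]\label{cor:KB}
Let $s\ge1$ and $\delta\le1/2$. Suppose $\that_0\in\D$, $4\le r\le s/(8\sqrt{\log(es)})$, and $n\ge80\,d\log(1/\delta)$. Then $\gamma<1$, and with probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:KB}
\|\that_t-\ts\|\le\gamma^t\|\that_0-\ts\|+\frac{c_4}{1-\gamma}\,r\|\ts\|\sqrt{\|\ts\|^2+\sigma^2}\,\sqrt{\frac{d\log(1/\delta)}{n}}.
\end{equation}
Here $c_4$ may be $1/\sigma$, or any other number that is at least $45\sigma/\|\ts\|^2$.
\end{corollary}

\begin{proof}
The upper bound on $r$ gives $\gamma\le76r^4(es)^{-4}\le76(8e)^{-4}<1$. For $\delta\le1/2$ we have $\log(2\cdot5^d/\delta)\le5d\log(1/\delta)$. So Theorem~\ref{thm:main} applies, and $20\sigma\epsilon\le45\sigma\sqrt{d\log(1/\delta)/n}$. This yields \eqref{eq:KB} whenever $c_4\|\ts\|^2\ge45\sigma$. The value $c_4=1/\sigma$ qualifies because $s>12r\ge48$.
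\end{proof}

\begin{remark}
The hypotheses in \cite{KB} are $c_1\le r\le c_2s/\sqrt{\log(es)}$ and $n\ge N_\delta$. The conditions that determine $c_1$ and $c_2$ there include $r>4$ and $\gamma<1$, so Theorem~\ref{thm:main} covers every admissible choice. The threshold $N_\delta$ is the larger of $c_3d\log(1/\delta)$ and a term of order $r^2(\|\ts\|^2+\sigma^2)\,d\log(1/\delta)$; we need only the former. When $\sigma=1$, the statistical error in \eqref{eq:main} is smaller than the one in \eqref{eq:KB} by a factor of order at least $s^2$.
\end{remark}

\begin{remark}
Corollary~\ref{cor:KB} makes explicit two conventions that \eqref{eq:KB} cannot do without: $c_4$ depends on the unit of length, and $\delta$ stays away from one. (Another cutoff in place of $1/2$ would change only the constants.) To see this, fix $r$, $s$ and $d$, start at $\that_0=\ts$, and let $n\to\infty$. Then $\sqrt n(\that_1-\ts)/\sigma$ has a nondegenerate Gaussian limit that does not depend on $\sigma$. So \eqref{eq:KB} implies $1-\delta\le K\big(c_4\sigma\sqrt{\log(1/\delta)}\big)^d$ for some $K=K(r,s,d)$. With $c_4$ fixed, this fails as $\sigma\to0$, and for $d\ge3$ it fails as $\delta\to1$. Theorem~\ref{thm:main} holds for all $\sigma$ and $\delta$.
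\end{remark}

\section{Initialization}\label{sec:init}

The event in Theorem~\ref{thm:main} does not involve $\that_0$, and $M_n$ is an odd function. Thus any initializer, even one computed from the same data, satisfies \eqref{eq:main} for one of $\pm\ts$ with probability at least $\P(\that_0\in\D\cup-\D)-\delta$. In particular, the random initialization of \cite[Section 4]{KB} can be used as it stands, and one event serves for any number of restarts.

\section{Appendix}\label{sec:appendix}

Throughout this section $\sigma=1$, so that $\|\ts\|=s$.

\subsection{Large projections of the noise}\label{sec:noise}

We use the standard net of the sphere \cite[Lemma 5.2]{Ver}. Let $\N$ be a maximal set of unit vectors whose pairwise distances exceed $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|\N|\le5^d$. By maximality, every unit vector $v$ is within $1/2$ of some $w\in\N$, and then $\ip{w}{v}=1-\|v-w\|^2/2\ge7/8$. Therefore
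\begin{equation}\label{eq:net}
\|x\|\le\tfrac87\max_{w\in\N}\ip{w}{x}\qquad\text{for all }x\in\R^d.
\end{equation}
By the separating hyperplane theorem, \eqref{eq:net} says that the convex hull of $\tfrac87\N$ contains the unit ball.

\begin{lemma}\label{lem:noise}
Fix $b\ge0$, and let $g(x):=(x^2/3-b)_+$. With probability at least $1-\delta/2$,
\[
F(u):=\frac1n\sum_i g(\ip{u}{Z_i})\le3e^{-b}+\epsilon^2\qquad\text{whenever }\|u\|\le1.
\]
\end{lemma}

\begin{proof}
Since $F$ is convex, it suffices to bound it on $\tfrac87\N$. For $\|u\|=8/7$, the inequality $e^{y_+}\le1+e^y$ and the $\chi^2_1$ moment generating function give
\[
\E e^{g(\ip{u}{Z})}\le1+e^{-b}\big(1-\tfrac23\cdot\tfrac{64}{49}\big)^{-1/2}\le1+3e^{-b}\le\exp(3e^{-b}).
\]
Markov's inequality for $e^{nF(u)}$ now shows that $\P(F(u)>3e^{-b}+\epsilon^2)\le e^{-n\epsilon^2}$. Take a union bound over the at most $5^d$ points.
\end{proof}

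\subsection{Contractivity and discussion}\label{sec:lip}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Suppose the event of Lemma~\ref{lem:noise} occurs, with $b:=(s/r)^2/16$. Take distinct $\theta,\theta'\in\D$ and a unit vector $v$, and set
\[
\Delta:=\min\{\|\theta-\theta'\|,\,2/s\}
\qquad\text{and}\qquad
U:=\Big\{v,\ \frac{\theta-\theta'}{\|\theta-\theta'\|},\ \frac{\theta}{rs},\ \frac{\theta'}{rs}\Big\}.
\]
The vectors in $U$ lie in the unit ball. For one observation $X=\ts+Z$, let
\[
p:=\ip{\theta}{X},\qquad q:=\ip{\theta'}{X},\qquad m:=\max_{u\in U}|\ip{u}{Z}|.
\]
The quantity $\ip{v}{M_n(\theta)-M_n(\theta')}$ is the sample average of $T:=\ip{v}{X}(\tanh p-\tanh q)$. Directly from the definitions of $m$ and $\D$,
\[
|\ip{v}{X}|\le s+m,\qquad
\min\{|p-q|,2\}\le(s+m)\Delta,\qquad
\min\{p,q\}\ge s^2/2-rsm.
\]

First suppose $m\le\tfrac{12}{25}s/r$. Then $p$ and $q$ are both at least $s^2/50$, where $\tanh$ is nearly flat. Indeed, $\tanh'(x)\le4e^{-2x}$, so
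\[
|\tanh p-\tanh q|\le4e^{-s^2/25}\int_0^{|p-q|}e^{-2x}\,dx\le4e^{-s^2/25}\min\{|p-q|,2\}.
\]
Using $s+m\le2s$, then $s^2\le50e^{s^2/50}$, and then $b\le s^2/256$,
\[
T\le16s^2e^{-s^2/25}\Delta\le800e^{-s^2/50}\Delta\le800e^{-b}\Delta.
\]

Next suppose $m>\tfrac{12}{25}s/r$. Then $s+m\le(\tfrac{25}{12}+\tfrac14)rm=\tfrac73rm$. Also $b\le(\tfrac{25}{48}m)^2$, so that $g(m)\ge\tfrac{143}{2304}m^2$. Because $|\tanh p-\tanh q|\le\min\{|p-q|,2\}$,
\[
T\le(s+m)^2\Delta\le\tfrac{49}{9}r^2m^2\Delta\le90r^2g(m)\Delta.
\]

In either case,
\begin{equation}\label{eq:majorant}
T\le\Big[800e^{-b}+90r^2\sum_{u\in U}g(\ip{u}{Z})\Big]\Delta.
\end{equation}
Average over the sample and apply Lemma~\ref{lem:noise} to each of the at most four vectors in $U$:
\[
\ip{v}{M_n(\theta)-M_n(\theta')}\le\big[(800+1080r^2)e^{-b}+360r^2\epsilon^2\big]\Delta.
\]
The theorem follows, since $800+1080r^2\le76r^4$ for $r\ge4$ and $v$ was arbitrary.
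\end{proof}

In \cite{KB}, population contractivity comes from Stein's lemma and an interpolation formula for Gaussian expectations, and stability from a separate study of expectations of sigmoids. The uniform bound on the difference between $M_n$ and its expectation is adapted from \cite[Corollary 2]{BWY}, whose proof combines a net with symmetrization, the Ledoux--Talagrand contraction inequality, and an operator norm estimate. The shortest alternative that we know how to assemble from the literature takes the population step from Daskalakis et al.\ \cite{DTZ}, who prove a one-dimensional contraction by varying the true parameter and then lift it to $d$ dimensions. That route still needs the uniform bound. Here the pointwise inequality \eqref{eq:majorant} and Lemma~\ref{lem:noise} replace both steps. Our argument does rely on a large signal-to-noise ratio, as the theorem of \cite{KB} does, and it says nothing about the weakly separated mixtures treated in \cite{DTZ,XHM,WZ}.

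Several of the ingredients have precedents. The decomposition that begins \eqref{eq:step} is equation (1.5) of \cite{BKL}, which treats far more general mixtures. Wu and Zhou \cite{WZ} prove a Lipschitz bound for the difference between the sample and population operators, and Lu and Zhou \cite{LZ} analyze Lloyd's algorithm directly on the sample. Sorting observations by the size of their noise projections is common in work on EM; see especially Kwon and Caramanis \cite{KC}. Controlling the large projections of a sample in all directions at once, as in Lemma~\ref{lem:noise}, is a theme of covariance estimation that goes back at least to Bourgain \cite{Bou}.

\subsection{Concentration of $M_n(\ts)$}\label{sec:point}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $G:=\ip{\ts}{Z}/s$, which is standard normal, and let $B:=\ip{\ts}{X}=s^2+sG$. For $w\in\N$, the quantity $\ip{w}{M_n(\ts)-\ts}$ is an average of $n$ independent copies of
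\[
W:=\ip{w}{Z}\tanh B-\ip{w}{\ts}(1-\tanh B),
\]
and $\E W=0$ by \eqref{eq:consistent}. If $|G|\le s/2$, then $s(1-\tanh B)\le2se^{-2B}\le2se^{-s^2}\le1$. Otherwise $s(1-\tanh B)\le2s\le4|G|$. Hence
\[
|W|\le|\ip{w}{Z}|+4|G|+1.
\]
For all real $x$ we have $e^x-x\le2\cosh x-1\le\cosh2x$. So for any $\lambda>0$, by convexity of $\cosh$,
\begin{align*}
\E e^{\lambda W}&\le\E\cosh(2\lambda W)\\
&\le\tfrac16\E\cosh(12\lambda\ip{w}{Z})+\tfrac46\E\cosh(12\lambda G)+\tfrac16\cosh(12\lambda)
\le e^{72\lambda^2}.
\end{align*}
Chernoff's bound gives
\[
\P\big(\ip{w}{M_n(\ts)-\ts}>17\epsilon\big)\le e^{-n(17\epsilon)^2/288}\le e^{-n\epsilon^2}.
\]
By a union bound over $\N$ and \eqref{eq:net}, we conclude that $\|M_n(\ts)-\ts\|\le\tfrac87\cdot17\epsilon\le20\epsilon$ with probability at least $1-\delta/2$.
\end{proof}

\end{document}
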